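# THE VARIANCE-BASED DIC FOR ENVELOPE MODELS WITH A SLOWLY GROWING NUMBER OF RESPONSES: A THRESHOLD AT EIGHT PREDICTORS

Claude

*Autonomous unpublished manuscript*

Khare, Pal and Su select the dimension of a Bayesian envelope model by minimizing the posterior mean of the deviance plus half its posterior variance. In regular models, this version of the deviance information criterion (DIC) behaves like AIC. We show that in envelope models it can be consistent where AIC fails. We assume normal errors, a fixed number $p$ of predictors, a fixed true dimension with nonvanishing signal, and suitably separated error eigenvalues. The number $r$ of responses tends to infinity, no faster than a small power of the sample size. The criterion is computed from exact posterior moments, under a class of priors containing the uniform Haar prior. First, if $p\le 8$, the probability of selecting a wrong dimension is asymptotic to $p(p+2)(p+4)/(16\log^2 r)$. Second, if $p\ge 9$, there are models in this class for which the selected dimension is a positive fraction of $r$ with probability tending to one. Third, multiplying the variance penalty by $\sqrt{(p+4)/8}$ gives consistency for every $p$, and this factor is asymptotically the smallest that works throughout the class as $p$ grows.

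*Key words and phrases.* Envelope model, deviance information criterion, selection consistency, random energy model, rejective sampling.

## 1. Introduction.

### 1.1. *Background.*

In the regression $\mathbf Y=\boldsymbol\mu+\boldsymbol\beta\mathbf X+\boldsymbol\varepsilon$, with $\mathbf Y\in\mathbb R^r$, $\mathbf X\in\mathbb R^p$ and $\boldsymbol\varepsilon\sim N(0,\boldsymbol\Sigma)$, the envelope model of Cook, Li and Chiaromonte [3] places the columns of $\boldsymbol\beta$ in the span of $u$ eigenvectors of $\boldsymbol\Sigma$. These directions are called material, and the others immaterial. The efficiency gained from the model depends on the choice of $u$.

In their Bayesian treatment, Khare, Pal and Su [7] choose $u$ by the DIC of [10], in the variance-based form of [5]. In their simulations with sample sizes 100 and 200, the choice is correct in every replication. This is unexpected for a criterion whose penalty contains no factor growing with the sample size. We ask whether the rule can in fact be consistent.

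The question turns on a feature of the construction in [7], which places a prior on the whole eigenbasis of $\boldsymbol\Sigma$. If $u$ exceeds the true dimension by $k$, then any $k$ immaterial eigenvectors can be added to the envelope without making the model false. The posterior is approximately a mixture over these choices. The freedom to choose lowers the mean deviance, which favors overfitting. It also raises the variance of the deviance, which DIC penalizes.

We determine which effect prevails. For fixed $r$ the rule is inconsistent. When $r\to\infty$ slowly, under the assumptions of Section 2, it is consistent for all the models considered if and only if $p\le 8$. In that case, the leading term of its error probability depends only on $p$ and $r$.

The closest earlier work is of three kinds.

- For envelopes, Zhang and Mai [14] prove consistency of criteria with a $\log n$ penalty when $r$ is fixed.
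- For DIC, the connection with AIC goes back to [10], and mis-selection in linear regression is studied in [8]. Watanabe [11] shows that DIC can differ asymptotically from cross-validation in singular models. Almost sure first-order limits are obtained in [9], and the variance penalty is revisited in [12].
- AIC itself can become consistent as the number of responses grows [1, 13]. In those problems, each enlargement of the model adds a diverging number of parameters. Here a surplus dimension adds only $p$ parameters, and AIC fails for every $p$ (Remark 2).

We know of no earlier consistency theorem or exact error rate for DIC in envelope models.

Section 1.2 introduces the distribution that describes the posterior mixture. Section 2 gives the model and assumptions, Section 3 the results, and Section 4 their scope. All proofs are in Section 5.

### 1.2. *A distribution on subsets.*

**DEFINITION 1.** Given positive weights $w_j$ on a finite index set, the *rejective sampling distribution* of size $k$ is

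$$P_k(S)=\frac{1}{e_k}\prod_{j\in S}w_j,\qquad |S|=k,$$

where $e_k$ is the $k$th elementary symmetric polynomial of the weights. Its mean and variance operators are denoted by $E_k$ and $\operatorname{Var}_k$.

This distribution was studied by Hájek [6]. Our weights will be exponentials of independent random variables, so that $P_1$ is a version of Derrida's random energy model [4]. Their tail index is exactly one, which is the critical case for sums of random exponentials [2].

## 2. The model, the prior and the criterion.

We use the parameterization of [7],

$$\boldsymbol\beta=\boldsymbol\Gamma\boldsymbol\eta,\qquad \boldsymbol\Sigma=\boldsymbol\Gamma\boldsymbol\Omega\boldsymbol\Gamma^T+\boldsymbol\Gamma_0\boldsymbol\Omega_0\boldsymbol\Gamma_0^T .$$

Here $\mathbf O=[\boldsymbol\Gamma\ \ \boldsymbol\Gamma_0]$ is orthogonal, with a sign convention for its columns, and $\boldsymbol\Gamma$ has $u$ columns. The matrices $\boldsymbol\Omega$ and $\boldsymbol\Omega_0$ are diagonal, with ordered positive entries $\omega_i$ and $\omega_{0,i}$. With respect to Haar measure for $\mathbf O$ and Lebesgue measure for the other parameters, the prior density is proportional to

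$$\prod_{i=1}^u\omega_i^{-\alpha-p/2-1}\prod_{i=1}^{r-u}\omega_{0,i}^{-\alpha_0-1}. \tag{1}$$

This is the prior of [7] with their hyperparameters $\mathbf C,\mathbf G,\lambda,\lambda_0$ set to zero. The choice $\alpha=-(p/2+1)$, $\alpha_0=-1$ gives the uniform Haar prior used in their selection experiment.

We observe $n$ independent responses, with a centered nonrandom design matrix $\mathbb X$ of rank $p$. Let $D$ be minus twice the log-likelihood. For $\tau>0$, define

$$\mathrm{DIC}_\tau(u)=E(D\mid\text{data},u)+\frac\tau2\operatorname{Var}(D\mid\text{data},u),$$

and let $\hat u_\tau$ be its smallest minimizer over $0\le u\le r$. The score in [7] is the Monte Carlo estimate of $\mathrm{DIC}_1$.

The quantities $p,\alpha,\alpha_0,\tau$, the true dimension $u_*$ and a constant $\kappa>1$ are fixed. The number $r>u_*$, the design and the true parameters may depend on $n$. From now on, $\boldsymbol\beta$ and $\boldsymbol\Sigma$ denote the true values, and $m=r-u_*$. We assume the following for all large $n$.

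**(A1)** $\boldsymbol\Sigma$ has distinct eigenvalues $\sigma_1,\dots,\sigma_r\in[1/\kappa,\kappa]$, with orthonormal eigenvectors $\mathbf v_j$. Also, $|\sigma_i-\sigma_j|\ge1/\kappa$ whenever $i\le u_*<j$.

**(A2)** The vectors $\mathbf b_j=(\mathbb X^T\mathbb X/n)^{1/2}\boldsymbol\beta^T\mathbf v_j$ satisfy $1/\kappa\le\|\mathbf b_j\|\le\kappa$ for $j\le u_*$, and vanish for $j>u_*$.

**(A3)** With $\delta=\min(1,\min_{i\ne j}|\sigma_i-\sigma_j|)$, we have $r/\delta\le n^{1/K}$. Here $K$ is a sufficiently large absolute constant, fixed in Section 5.1.

These assumptions cover any fixed envelope model with $u_*<r$ and distinct eigenvalues, if $\mathbb X^T\mathbb X/n$ has a positive definite limit. With equally spaced immaterial eigenvalues, they allow $r$ to grow as a power of $n$.

## 3. Large-sample behavior of the criterion.

### 3.1. *Reduction to a sampling problem.*

For $j>u_*$, put

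$$h_j=\sigma_j^{\alpha_0-\alpha}\det\Big(\mathbf I_p+\sum_{i\le u_*}\frac{\sigma_i\,\mathbf b_i\mathbf b_i^T}{(\sigma_i-\sigma_j)^2}\Big)^{1/2}. \tag{2}$$

These numbers lie between two positive constants. Given independent $\chi^2_p$ variables $T_j$, $j>u_*$, apply Definition 1 with $w_j=h_je^{T_j/2}$. Write $T_S=\sum_{j\in S}T_j$ and

$$\Delta_k=(1+\tau)pk-E_kT_S+\frac\tau2\operatorname{Var}_kT_S,\qquad 0\le k\le m. \tag{3}$$

**THEOREM 1.** *Assume* (A1)–(A3). *For all large $n$, there are independent $\chi_p^2$ variables $T_j$, defined on the same probability space as the data, such that with probability at least $1-1/n$,*

$$\max_{0\le k\le m}\big|\mathrm{DIC}_\tau(u_*+k)-\mathrm{DIC}_\tau(u_*)-\Delta_k\big|\le n^{-1/4},$$

*and $\mathrm{DIC}_\tau(u)\ge \mathrm{DIC}_\tau(u_*)+\sqrt n$ for every $u<u_*$.*

**REMARK 1.** Since $\Delta_m=(1+\tau)pm-\sum_jT_j$, for fixed $r$ we obtain

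$$\liminf_{n\to\infty}P(\hat u_\tau>u_*)\ge P\{\chi^2_{pm}>(1+\tau)pm\}>0 .$$

In the setting of Table 1 of [7], this bound is $P(\chi^2_6>12)=25e^{-6}>0.06$. The absence of overfitting in that table is therefore not a large-sample property of the exact criterion.

**REMARK 2.** The proof also gives Theorem 1 for AIC, with $\Delta_k$ replaced by $2pk-\max_{|S|=k}T_S$. If $r\to\infty$, the law of large numbers then shows that $\hat u_{\mathrm{AIC}}/r\to P(\chi_p^2>2p)>0$ in probability.

### 3.2. *Conditions for consistency.*

Let $a=p/2$, let $x$ have the $\mathrm{Gamma}(a,1)$ distribution, and put $q=1/(1+e^{t-x})$ for real $t$. Define

$$\varphi(t,z)=E\big[\{(1+\tau)a-x\}q+\tau(x-z)^2q(1-q)\big],$$

$$\varphi(t)=\min_z\varphi(t,z),\qquad \Phi_n(t)=\min_z\frac1m\sum_{j>u_*}\varphi(t-\log h_j,z).$$

The function $\Phi_n$ describes $\Delta_k/(2m)$ when $k$ is proportional to $m$. Its sign decides the behavior of the rule.

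**THEOREM 2.** *Assume* (A1)–(A3) *and $r\to\infty$.*

1. *If $\liminf_n\inf_{t\in I}\Phi_n(t)>0$ for every compact interval $I$, then*

$$P(\hat u_\tau\ne u_*)\sim P(\hat u_\tau=u_*+1)\sim\frac{p(p+2)(p+4)}{16\,\tau\log^2r}. \tag{4}$$

2. *If $\limsup_n\inf_{t\in I}\Phi_n(t)<0$ for some compact interval $I$, then*

$$P(\hat u_\tau\ge cr)\to1\quad\text{for some }c>0. \tag{5}$$

Informally, the rate in (4) arises as follows. Under $P_1$, the variable $T_S$ is typically spread over $[0,2\log r]$. One surplus dimension thus improves the mean deviance by order $\log r$, but adds a variance of order $\log^2r$. An error requires one weight so large that it suppresses this variance.

### 3.3. *The threshold in the number of predictors.*

**LEMMA 1.**

1. *If $\tau=1$ and $p\le8$, or if $8\tau^2\ge p+4$, then $\varphi(t)>0$ for all $t$.*
2. *If $\tau=1$ and $p\ge9$, or if $p\ge\max(26,\,8\tau^2+4\tau+2)$, then $\varphi(t)<0$ for some $t$.*

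Since $\Phi_n(t)\ge m^{-1}\sum_j\varphi(t-\log h_j)$, positivity for equal $h_j$ implies positivity for unequal $h_j$. This leads to the main result.

**THEOREM 3.** *Assume* (A1)–(A3) *and $r\to\infty$, and use any prior of the form* (1).

1. *If $p\le8$, then $\hat u_1$ is consistent, and*
$$P(\hat u_1\ne u_*)\sim\frac{p(p+2)(p+4)}{16\log^2r}.$$
2. *If $p\ge9$, there is $\epsilon>0$, depending only on $p$, such that* (5) *holds for $\hat u_1$ whenever $\max_jh_j/\min_jh_j\le1+\epsilon$ for all large $n$. Such models exist for every $u_*$ and every prior* (1).
3. *For every $p$,* (4) *holds if $\tau\ge\sqrt{(p+4)/8}$. If instead $p\ge\max(26,\,8\tau^2+4\tau+2)$, the conclusion of part 2 holds for $\hat u_\tau$, with $\epsilon$ depending on $p$ and $\tau$.*

Thus the critical multiplier for consistency throughout the class is $\sqrt{p/8}+O(1)$ as $p\to\infty$.

## 4. Scope of the results.

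The results concern exact posterior moments. The last term of (3) is variation *between* components of the posterior, and a Markov chain that remains in one component does not measure it.

The results are also asymptotic. The error in (4) decays slowly, and we do not claim that the formula is numerically accurate for moderate $r$. The fraction $c$ in (5) may be very small. We have not computed $K$, and we do not treat repeated eigenvalues, $r$ comparable to $n$, or the plug-in form of DIC in [10].

## 5. Technical proofs.

The letters $c,C$ denote positive constants that may depend on the fixed quantities of Section 2. Other symbols introduced in a subsection are local to it.

### 5.1. *Proof of Theorem 1.*

Put $N=n^{1/K}$. We write $O^*(\epsilon)$ for a quantity bounded in norm by $N^{C_*}\epsilon$ for all large $n$, where $C_*$ is an absolute constant independent of $K$. In particular, $r$, $1/\delta$, $\log n$ and all fixed constants are $O^*(1)$. Only finitely many exponents $C_*$ occur, and $K$ is taken to be a sufficiently large multiple of their maximum. By rotation invariance, we may take the $\mathbf v_j$ to be the coordinate vectors.

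*Step 1: An exact decomposition.* Let $n\hat{\boldsymbol\Sigma}$ be the residual sum of squares matrix, and let $\hat{\mathbf B}$ be the least squares estimator of $\mathbf B=\boldsymbol\beta(\mathbb X^T\mathbb X/n)^{1/2}$.

Removing the sign and ordering conventions does not change the posterior law of $D$. Neither does letting the set $A$ of columns of $\mathbf O$ that form $\boldsymbol\Gamma$ be a priori uniform among the $u$-subsets. The resulting posterior is invariant under simultaneous signed permutations of the columns and their labels. We may therefore restrict $\mathbf O$ to the set $\mathcal V$ of orthogonal matrices whose nearest signed permutation matrix, in Frobenius norm, is $\mathbf I$.

Let $\mathbf o_j$ be the $j$th column, $\omega_j$ its variance parameter and, for $j\in A$, $\boldsymbol\eta_j^T$ its row of $\boldsymbol\eta$. Put $\alpha_j=\alpha$ for $j\in A$ and $\alpha_j=\alpha_0$ otherwise. Define

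$$s_j=\mathbf o_j^T\hat{\boldsymbol\Sigma}\mathbf o_j+1_{j\notin A}\|\hat{\mathbf B}^T\mathbf o_j\|^2,\qquad H_A=n\Big(\sum_j\log s_j-\log\det\hat{\boldsymbol\Sigma}\Big).$$

Apart from $nr\log2\pi$, the deviance is the sum over $j$ of

$$n\log\omega_j+\frac n{\omega_j}\Big[s_j+\{\mathbf o_j^T(\bar{\mathbf Y}-\boldsymbol\mu)\}^2+1_{j\in A}\big\|(\mathbb X^T\mathbb X/n)^{1/2}\boldsymbol\eta_j-\hat{\mathbf B}^T\mathbf o_j\big\|^2\Big].$$

Normal and gamma integrations show that, for large $n$, the posterior is proper and $(\mathbf O,A)$ has density proportional to

$$e^{-H_A/2}\prod_js_j^{1/2-\alpha_j}. \tag{6}$$

They also show that, under the posterior,

$$D=D_0+\chi^2_{r+up}+\sum_j(U_j-n\log U_j)+H_A, \tag{7}$$

where $U_j=ns_j/\omega_j\sim\chi^2_{n-1+2\alpha_j}$. The constant $D_0$ does not depend on $u$, and all the random terms are independent.

Let $\psi$ be the digamma function. If $U\sim\chi^2_\nu$ with $\nu=n+O(1)$, then

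$$E(U-n\log U)=\nu-n\{\log2+\psi(\nu/2)\}=n-n\log n+1+O(1/n),$$

$$\operatorname{Var}(U-n\log U)=2\nu-4n+n^2\psi'(\nu/2)=2+O(1/n).$$

The sum in (7) therefore contributes $O(r/n)$ to differences of DIC. It remains to find the posterior mean and variance of $H_A$.

*Step 2: The data.* We have $\hat{\mathbf B}=\mathbf B+n^{-1/2}\boldsymbol\Sigma^{1/2}\boldsymbol\Xi$, where $\boldsymbol\Xi$ has independent standard normal rows $\boldsymbol\xi_j^T$. Independently, Bartlett's decomposition gives $n\hat{\boldsymbol\Sigma}=\boldsymbol\Sigma^{1/2}\mathbf L\mathbf L^T\boldsymbol\Sigma^{1/2}$. Here $\mathbf L$ is lower triangular with independent entries, $L_{ii}^2\sim\chi^2_{n-p-i}$, and $g_{ij}:=L_{ji}\sim N(0,1)$ for $i<j$.

With probability at least $1-1/n$, all the $g_{ij}$, all entries of $\boldsymbol\Xi$ and all the differences $L_{ii}-\sqrt{n-p-i}$ are at most $\log n$ in absolute value. We work on this event. Then $\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma$ and $\hat{\mathbf B}-\mathbf B$ are $O^*(n^{-1/2})$, and

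$$\hat\Sigma_{ij}=(\sigma_i\sigma_j/n)^{1/2}g_{ij}+O^*(1/n),\qquad i<j.$$

*Step 3: Localization.* Let $\mathbf R$ be the correlation matrix corresponding to $\mathbf O^T\hat{\boldsymbol\Sigma}\mathbf O$. Then

$$\frac{H_A}n=-\log\det\mathbf R+\sum_{j\notin A}\log\Big(1+\frac{\|\hat{\mathbf B}^T\mathbf o_j\|^2}{\mathbf o_j^T\hat{\boldsymbol\Sigma}\mathbf o_j}\Big). \tag{8}$$

The eigenvalues of $\mathbf R$ lie in $[c,C]$ and sum to $r$. Hence $-\log\det\mathbf R$ is at least $c\|\mathbf R-\mathbf I\|_F^2$, and it equals $\frac12\|\mathbf R-\mathbf I\|_F^2+O(\|\mathbf R-\mathbf I\|_F^3)$. The ratios in (8) are bounded. With $\epsilon=\{(1+H_A)/n\}^{1/2}$, it follows that the off-diagonal part of $\mathbf M=\mathbf O^T\boldsymbol\Sigma\mathbf O$, and each $\mathbf B^T\mathbf o_j$ with $j\notin A$, are $O^*(\epsilon)$.

Now

$$\sum_i(\sigma_i-M_{jj})^2O_{ij}^2=\sum_{i\ne j}M_{ij}^2,$$

and at most one $\sigma_i$ is closer than $\delta/2$ to $M_{jj}$. Each column of $\mathbf O$ is thus within $O^*(\epsilon)$ of a signed coordinate vector. If this bound is below $1/2$, orthogonality forces the coordinates to be distinct, and so

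$$\|\mathbf O-\mathbf I\|_F=O^*(\epsilon)\qquad\text{on }\mathcal V. \tag{9}$$

Otherwise (9) follows from $\|\mathbf O-\mathbf I\|_F\le2\sqrt r$.

Let $A_*=\{1,\dots,u_*\}$. If $i\in A_*\setminus A$, then $1/\kappa\le\|\mathbf b_i\|\le\|\mathbf B^T\mathbf o_i\|+C\|\mathbf O-\mathbf I\|_F=O^*(\epsilon)$. By the choice of $K$,

$$H_A\ge n^{3/4}\qquad\text{if }A\not\supseteq A_*. \tag{10}$$

*Step 4: A quadratic approximation.* Suppose $A\supseteq A_*$. Write $\mathbf O=\exp(\boldsymbol\Theta/\sqrt n)$, where $\boldsymbol\Theta$ is skew-symmetric with upper entries $\boldsymbol\theta=(\theta_{ij})_{i<j}$. Put

$$z_{ij}=g_{ij}+\frac{\sigma_i-\sigma_j}{\sqrt{\sigma_i\sigma_j}}\,\theta_{ij}.$$

If $\boldsymbol\theta=O^*(1)$, then $\sqrt nR_{ij}=z_{ij}+O^*(n^{-1/2})$ and, for $j>u_*$,

$$\sqrt n\,\hat{\mathbf B}^T\mathbf o_j=\sqrt{\sigma_j}\,\boldsymbol\xi_j+\sum_{i\le u_*}\theta_{ij}\mathbf b_i+O^*(n^{-1/2}).$$

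Let $\mathbf J_j$ have columns $\sqrt{\sigma_i}\,\mathbf b_i/(\sigma_i-\sigma_j)$, $i\le u_*$. Put $\mathbf z_j=(z_{ij})_{i\le u_*}$ and $\boldsymbol\zeta_j=\boldsymbol\xi_j-\mathbf J_j(g_{ij})_{i\le u_*}$. By (8),

$$H_A=Q_A+O^*(n^{-1/2}),\qquad Q_A=\sum_{i<j}z_{ij}^2+\sum_{j\notin A}\|\boldsymbol\zeta_j+\mathbf J_j\mathbf z_j\|^2. \tag{11}$$

Under the sampling distribution of the data, the $\boldsymbol\zeta_j$ are independent $N(0,\mathbf I+\mathbf J_j\mathbf J_j^T)$ vectors. Thus

$$T_j=\boldsymbol\zeta_j^T(\mathbf I+\mathbf J_j\mathbf J_j^T)^{-1}\boldsymbol\zeta_j$$

are independent $\chi_p^2$ variables. On the event of Step 2 they are $O^*(1)$.

Consider the probability measure $\Pi$ on $\{A\supseteq A_*\}\times\mathbb R^{r(r-1)/2}$ with density proportional to $e^{-Q_A/2}\prod_{j\in A}\sigma_j^{\alpha_0-\alpha}$. Completing squares gives

$$\int e^{-Q_A/2}\,d\boldsymbol\theta\ \propto\ \prod_{j\notin A}\det(\mathbf I+\mathbf J_j\mathbf J_j^T)^{-1/2}e^{-T_j/2}.$$

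Consequently, if $u=u_*+k$, the set $S=A\setminus A_*$ has law $P_k$ under $\Pi$, and

$$Q_A=\sum_{j>u_*}T_j-T_S+\chi^2_{r(r-1)/2}, \tag{12}$$

with the last term independent of $S$.

*Step 5: Comparison of moments.* Let $u\ge u_*$. The ball $\|\mathbf O-\mathbf I\|_F\le n^{-1/2}$ has Haar measure at least $(Cnr)^{-r^2}$, by a covering argument. On this ball, $H_A=O^*(1)$ for $A\supseteq A_*$. The product in (6) lies between $e^{-Cr}$ and $e^{Cr}$, there are at most $2^r$ sets $A$, and $0\le H_A\le Cnr$. Hence, for a large absolute constant $C_0$, the region $H_A>N^{C_0}$ contributes at most $1/n$ to the posterior mean of $1+H_A^2$.

By (9) and (10), the complement of that region lies in

$$\mathcal R=\{A\supseteq A_*,\ \|\boldsymbol\theta\|\le N^{C_1}\}$$

for an absolute constant $C_1$. Also, $\|\boldsymbol\theta\|=O^*(1+\sqrt{Q_A})$ everywhere. By (12), after increasing $C_1$, the complement of $\mathcal R$ contributes at most $1/n$ to $E_\Pi(1+Q_A^2)$.

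On $\mathcal R$, the Haar density in the coordinates $\boldsymbol\theta$ is constant up to a factor $1+O^*(n^{-1/2})$, and $s_j=\sigma_j+O^*(n^{-1/2})$. By (6) and (11), the ratio of the posterior density to that of $\Pi$ is $1+O^*(n^{-1/2})$ there. Both $H_A$ and $Q_A$ are $O^*(1)$ on $\mathcal R$. The first two posterior moments of $H_A$ therefore agree with those of (12) up to $O^*(n^{-1/2})$, uniformly in $u$.

Substitution in (7) proves the first assertion. The second follows from (7) and (10).

For Remark 2, note that the minimum deviance is $\min H_A$ plus a constant independent of $u$. For $u\ge u_*$, the minima of both $H_A$ and $Q_A$ are attained in $\mathcal R$, so (11) applies. For $u<u_*$, (10) applies. □

### 5.2. *Proof of Theorem 2.*

Relabel the immaterial indices as $1,\dots,m$. Put $x_j=T_j/2$ and $X=\sum_{j\in S}x_j$, so that $w_j=h_je^{x_j}$ and

$$\Delta_k/2=(1+\tau)ak-E_kX+\tau\operatorname{Var}_kX .$$

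We use the elementary formulas

$$P(x_j>s)\sim\frac{s^{a-1}e^{-s}}{\Gamma(a)}\quad(s\to\infty),\qquad E(x_j^le^{x_j};\,x_j\le s)=\frac{s^{a+l}}{(a+l)\Gamma(a)}. \tag{13}$$

We also use Chernoff's bounds for a sum $Z$ of independent $[0,1]$-valued variables:

$$P(Z\ge s)\le(e\,EZ/s)^s,\qquad P(Z\le EZ/2)\le e^{-EZ/8}.$$

Let $\pi_i$ and $\pi_{ij}$ be the single and joint inclusion probabilities under $P_k$. Let $e_k^{ij}$ be $e_k$ with $w_i,w_j$ omitted, and set $e^{ij}_{-1}=0$. Since $|S|$ is fixed, the Sen–Yates–Grundy identity holds:

$$\operatorname{Var}_kX=\sum_{i<j}(\pi_i\pi_j-\pi_{ij})(x_i-x_j)^2. \tag{14}$$

Direct calculation gives

$$\pi_i\pi_j-\pi_{ij}=w_iw_j\{(e_{k-1}^{ij})^2-e^{ij}_{k-2}e^{ij}_k\}/e_k^2 .$$

Newton's inequalities imply $e^{ij}_{k-2}e^{ij}_k\le(1-1/k)(e^{ij}_{k-1})^2$. Hence

$$\operatorname{Var}_kX\ge\frac1k\sum_{i<j}w_iw_j\Big(\frac{e^{ij}_{k-1}}{e_k}\Big)^2(x_i-x_j)^2. \tag{15}$$

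Three lemmas treat the different ranges of $k$. Define

$$\ell_k=\log(m/k),\qquad \ell=\log m,\qquad W_k=\frac mk\,\ell_k^{a+1/4},\qquad N_k=\#\{j:w_j>W_k\}.$$

**LEMMA 2.** *There is $\epsilon_0\in(0,1/e)$ such that, with probability $1-o(\ell^{-2})$, the following hold for all $1\le k\le\epsilon_0m$:*

(a) *$X\le6k\ell_k$ for every $k$-subset;*

(b) *$N_k\le\max(1,k/2)$;*

(c) *if $N_k\le k/2$, then $\Delta_k\ge2k$.*

**PROOF.** The constants below do not depend on $\epsilon_0$. By decreasing $\epsilon_0$ we make every $\ell_k$ as large as required.

Since $Ee^{x_j/2}=2^a$, the probability that (a) fails for a given $k$ is at most $\binom mk2^{ak}e^{-3k\ell_k}\le(k/m)^k$. These bounds sum to $O(1/m)$.

Let $R_k=\sum_jw_j1_{w_j\le W_k}$. By (13), $EN_k\le Ck\ell_k^{-5/4}$ and $ER_k\le CkW_k\ell_k^{-1/4}$. Therefore

$$P\{N_k>\max(1,k/2)\}\le(C\ell_k^{-5/4})^{\max(2,\lfloor k/2\rfloor+1)},$$

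$$P(R_k>9kW_k)\le(C\ell_k^{-1/4})^{9k}.$$

We may assume that both bases are at most $1/2$. Over $k\le\sqrt m$, where $\ell_k\ge\ell/2$, the bounds sum to $O(\ell^{-9/4})$. Over the remaining $k$ they sum to $O(2^{-\sqrt m/2})$. This proves (b), and allows us to assume $R_k\le9kW_k$.

Let $I_1,I_2,I_3$ be the sets of indices for which $x_j/\ell_k$ lies in $[1/8,1/4]$, $[3/8,1/2]$ and $(3/4,\infty)$, respectively. The total weights of $I_1$ and $I_2$ have means at least $cm\ell_k^a$, and their summands are at most $C\sqrt m$. Also,

$$E|I_3|\ge me^{-4\ell_k/5}\ge\max(8k,m^{1/5}).$$

Outside an event of probability $O(me^{-cm^{1/5}})$, we thus have, for all $k$ in the range,

$$\sum_{j\in I_1}w_j\ge cm\ell_k^a,\qquad\sum_{j\in I_2}w_j\ge cm\ell_k^a,\qquad|I_3|\ge4k.$$

Every weight in $I_3$ exceeds every weight in $I_1\cup I_2$. Under $P_{k-1}$, the inclusion probabilities are ordered as the weights and sum to $k-1$. They are therefore at most $1/4$ on $I_1\cup I_2$. For $i\in I_1$ and $j\in I_2$, this gives

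$$e_{k-1}^{ij}/e_{k-1}=P_{k-1}(i,j\notin S)\ge1/2.$$

If $N_k\le k/2$, every $k$-subset contains at least $k/2$ weights not exceeding $W_k$. Hence $(k/2)e_k\le R_ke_{k-1}$, and $e_{k-1}/e_k\ge1/(18W_k)$. Restricting (15) to pairs from $I_1$ and $I_2$ yields

$$\operatorname{Var}_kX\ge\frac{c\,m^2\ell_k^{2a+2}}{kW_k^2}=ck\ell_k^{3/2}.$$

Together with (a), this gives $\Delta_k/2\ge k(c\tau\ell_k^{3/2}-6\ell_k)\ge k$. □

**LEMMA 3.** *Both $P(\Delta_1\le1)$ and $P(\Delta_1\le-1)$ are asymptotic to $a(a+1)(a+2)/(2\tau\ell^2)$.*

**PROOF.** By Lemma 2, outside an event of probability $o(\ell^{-2})$, the inequality $\Delta_1\le1$ requires some $w_j>W_1$. By (13), we may also discard the event $\max_jx_j>\ell+\sqrt\ell$.

Put $h_+=\sum_jh_j$ and $s_*=\ell+(a-1/8)\log\ell$. Let $\mathcal E_j$ be the event that $\max_{i\ne j}x_i\le s_*$ and that, for $l=0,1,2$, the sum $\sum_{i\ne j}w_ix_i^l$ equals

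$$\frac{h_+\ell^{a+l}}{(a+l)\Gamma(a)} \tag{16}$$

with relative error at most $\ell^{-1/8}$.

The condition on the maximum fails with probability $O(\ell^{-7/8})$. After discarding terms with $x_i>s_*$, each sum has mean (16) up to relative error $O(\log\ell/\ell)$, and variance $O(m^2\ell^{2a+2l-9/8})$. Chebyshev's inequality gives $P(\mathcal E_j^c)=O(\ell^{-7/8})$. Since $\mathcal E_j$ is independent of $w_j$,

$$\sum_jP(\mathcal E_j^c,\ w_j>W_1)=O(\ell^{-7/8-5/4})=o(\ell^{-2}).$$

For large $m$, the events $\mathcal E_j\cap\{w_j>W_1,\ x_j\le\ell+\sqrt\ell\}$ are disjoint. The following estimates hold uniformly on them. First, $x_j\sim\ell$ and

$$\rho:=P_1(S\ne\{j\})\sim\frac{h_+\ell^a}{\Gamma(a+1)w_j}=O(\ell^{-1/4}).$$

Given $S\ne\{j\}$, the first two moments of $X/\ell$ tend to $a/(a+1)$ and $a/(a+2)$. Consequently, $E_1X\sim\ell$ and

$$\operatorname{Var}_1X\sim\rho\ell^2\Big(1-\frac{2a}{a+1}+\frac a{a+2}\Big)=\frac{2\rho\ell^2}{(a+1)(a+2)}.$$

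Thus

$$\frac{\Delta_1}{2\ell}=-1+o(1)+\{1+o(1)\}\frac{w_*}{w_j},\qquad w_*=\frac{2\tau h_+\ell^{a+1}}{\Gamma(a+3)}.$$

For fixed $\theta<1$ and large $m$, the inequality $\Delta_1\le1$ therefore implies $w_j>\theta w_*$. For fixed $\theta>1$ and large $m$, the inequality $w_j>\theta w_*$ implies $\Delta_1\le-1$. Finally, $w_*/W_1\to\infty$, and (13) gives

$$\sum_jP(w_j>\theta w_*)\sim\frac{h_+\ell^{a-1}}{\Gamma(a)\theta w_*}=\frac{a(a+1)(a+2)}{2\tau\theta\ell^2}.$$

Let $\theta\to1$ from each side. □

For the next lemma, put $q_j(t)=w_j/(w_j+e^t)$ and $k(t)=\sum_jq_j(t)$.

**LEMMA 4.** *Fix a compact interval $I$ and $\epsilon>0$. With probability $1-O(1/m)$,*

$$|\Delta_k/(2m)-\Phi_n(t)|\le\epsilon$$

*for all $t\in I$ and all integers $k$ with $|k-k(t)|\le1$.*

**PROOF.** Consider the averages over $j$ of $q_j$, $x_jq_j$ and $x_j^lq_j(1-q_j)$, $l=0,1,2$. They have variances $O(1/m)$ and are Lipschitz in $t$ with constant $m^{-1}\sum_j(1+x_j^2)$. Chebyshev's inequality on a finite grid shows that, with probability $1-O(1/m)$, they are within any prescribed distance of their means, uniformly on $I$. In particular, $V:=\sum_jq_j(1-q_j)\ge cm$.

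We now use Hájek's approximations [6], which hold uniformly as $V\to\infty$:

$$\pi_j\sim q_j,\qquad\pi_i\pi_j-\pi_{ij}\sim\frac{q_i(1-q_i)q_j(1-q_j)}V. \tag{17}$$

For completeness, we derive them. The law $P_k$ is that of independent Bernoulli$(q_j)$ variables conditioned to sum to $k$. Let $f$ and $\chi$ be the mass function and characteristic function of the unconditioned sum, with at most two terms omitted. Then $|\chi(\theta)|\le e^{-cV\theta^2}$ on $[-\pi,\pi]$, and the standardized sum is asymptotically normal. For $l=k+O(1)$, Fourier inversion and dominated convergence give $f(l)\sim(2\pi V)^{-1/2}$ and

$$\begin{aligned}f(l)^2-f(l-1)f(l+1)&=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\chi(\theta)\chi(\theta')e^{-\mathrm il(\theta+\theta')}\{1-\cos(\theta-\theta')\}\,d\theta\,d\theta'\\&\sim\frac1{2\pi V^2}.\end{aligned}$$

Dividing by the probability of the conditioning event, or by its square, gives (17).

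By (14) and (17),

$$E_kX\sim\sum_jq_jx_j,\qquad\operatorname{Var}_kX\sim\min_z\sum_jq_j(1-q_j)(x_j-z)^2.$$

Replacing the five averages by their means proves the lemma. □

We can now prove part 1 of the theorem. Choose $0<\epsilon\le\epsilon_0$ with $(1+\tau)(1-\epsilon)>1+\tau/2$. With probability $1-o(\ell^{-2})$, all of the following hold.

- For $2\le k\le\epsilon m$, Lemma 2 gives $\Delta_k\ge2k$.
- For a sufficiently large fixed interval $I$, the range of $k(t)$ on $I$ contains $[\epsilon m,(1-\epsilon)m]$, by Chebyshev's inequality. For these $k$, Lemma 4 and the hypothesis give $\Delta_k\ge cm$.
- We have $\sum_jx_j\le(1+\tau/2)am$. For $k\ge(1-\epsilon)m$, this gives $\Delta_k/2\ge(1+\tau)ak-\sum_jx_j\ge cm$.

Apply Theorem 1, noting that $1/n=o(\ell^{-2})$. Outside an event of probability $o(\ell^{-2})$, the selected dimension is $u_*$ or $u_*+1$. It is $u_*$ if $\Delta_1>1$, and $u_*+1$ if $\Delta_1\le-1$. Lemma 3 now gives (4).

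For part 2, Lemma 4 gives $c_0>0$ such that $\min_k\Delta_k\le-c_0m$ with probability tending to one. By Lemma 2(a), for small enough $\epsilon$ and with probability tending to one,

$$\min_{k\le\epsilon m}\Delta_k\ge-12m\epsilon\log(1/\epsilon)>-c_0m/2 .$$

Theorem 1 then gives (5). □

### 5.3. *Proof of Lemma 1.*

*Step 1: A formula for $\varphi$.* Let $f(x)=1/(1+e^{x-t})$. For $s>0$, define

$$F_s=\frac1{\Gamma(s)}\int_0^\infty x^{s-1}f(x)\,dx,\qquad G_s=\frac1{\Gamma(s)}\int_0^\infty x^{s-1}f(x)^2\,dx.$$

Since $-f'=f-f^2$, we have $G_s=F_s-F_{s-1}$ for $s>1$. Since $1-q=f$ and $e^{-x}q=e^{-t}f$,

$$\frac{e^t}a\varphi(t,z)=(1+\tau)F_a-F_{a+1}+\tau\Big\{(a+1)G_{a+2}-2zG_{a+1}+\frac{z^2}aG_a\Big\}. \tag{18}$$

Let $Z$ have density proportional to $x^af^2(1-f)$ on $(0,\infty)$. Integration by parts gives

$$EZ^l=\frac{\Gamma(a+l+1)G_{a+l}}{\Gamma(a+1)G_a},\qquad l>-a.$$

Put $y=G_{a+1}/F_a$, $g=G_a/F_a\in(0,1)$ and $v=\operatorname{Var}Z$. Then $F_{a+1}/F_a=1+y$. Minimizing (18) over $z$ gives $\varphi(t)=ae^{-t}F_a\Psi$, where

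$$\Psi=\tau-y+\frac\tau{a+2}\Big(\frac{y^2}g+gv\Big). \tag{19}$$

If $8\tau^2\ge p+4$, then $\Psi>\tau-y+y^2/(4\tau)\ge0$. This proves the second case of part 1, and also the case $\tau=1$, $p\le4$.

*Step 2: Bounds on $g$ and $v$.* For $s>1$, the ratio $F_{s-1}/F_s$ is the mean of the increasing function $1-f$ under the density proportional to $x^{s-1}f$. It therefore increases with $s$. The same argument applies to $G_{s-1}/G_s$. On the other hand, $\Gamma(s+1)F_s=\int_0^\infty x^s(-f')\,dx$ is log-convex in $s$. For $a>1$ we have $1-g=F_{a-1}/F_a$, so these facts give

$$\frac y{y+1}\le g\le\frac{y+1/(a+1)}{y+1}. \tag{20}$$

For $a>2$, they also give $EZ^{-2}\le g^2/\{a(a-1)y^2\}$. The Cramér–Rao inequality for the density of $Z$ then yields

$$\frac1v\le E\Big[\frac a{Z^2}+3f(Z)\{1-f(Z)\}\Big]\le\frac{g^2}{(a-1)y^2}+\frac34. \tag{21}$$

*Step 3: The case $\tau=1$, $5\le p\le8$.* We may assume $y>1$, as otherwise (19) is positive. Put $\gamma=(a+2)g$, so that

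$$\Psi=1-y+\frac{y^2}\gamma+\frac{\gamma v}{(a+2)^2}.$$

The upper bound on $\gamma$ supplied by (20) increases with $a$.

If $a\le3$, then $\gamma\le5(y+1/4)/(y+1)$. The first three terms of $\Psi$ have a positive sum, because

$$y^2(y+1)-5(y-1)(y+\tfrac14)=y(y-2)^2+\tfrac14(5-y)>0.$$

If $a\in\{7/2,4\}$, then $\gamma\le\gamma_*:=6(y+0.2)/(y+1)$. For $1<y\le1.6$, the first three terms again suffice. Indeed,

$$y^2(y+1)-6(y-1)(y+0.2)=y^3-5y^2+4.8y+1.2$$

decreases on this interval to the value $0.176$.

For $y>1.6$, (20) gives $y/g\ge y(y+1)/(y+2/9)>2.2$, and (21) gives $v\ge6/5$. Thus $\Psi\ge1-y+y^2/\gamma+\gamma/30$. This expression decreases in $\gamma$ on $(0,6]$, so we may replace $\gamma$ by $\gamma_*$. Expanding gives

$$30(y+0.2)(y+1)\Psi\ge5(y^2-2y-1.5)^2+2.4y-5.01.$$

For $y\ge2.1$, the last two terms have a positive sum. For $1.6<y<2.1$, the first term exceeds $8$. This completes part 1.

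*Step 4: Negativity for $p\ge10$.* Let $t\ge3a+1$, and let $L$ be standard logistic. Then

$$\Gamma(s+1)F_s=t^sE(1+L/t)_+^s, \tag{22}$$

and therefore

$$(a+1)(y+1)=t+\frac{E\{L(1+L/t)_+^a\}}{E(1+L/t)_+^a}.$$

The denominator is at least one by Jensen's inequality. The numerator is nonnegative by symmetry, and is at most $\int_0^\infty xe^{-2x/3}dx=9/4$. Hence $y<3$ at $t=3a+1$, and $y\to\infty$ as $t\to\infty$. Every value $y\ge3$ is thus attained at some $t\ge3a+1$.

We next bound $v$ for these $t$. Let $M$ be the minimum of two independent standard logistic variables. A beta integral gives $Ee^{\theta M}=\Gamma(1+\theta)\Gamma(2-\theta)$, and $EM=-1$. Put $\Lambda(\theta)=\log Ee^{\theta(M+1)}$. On $[0,1]$, the function $\Lambda''(\theta)=\psi'(1+\theta)+\psi'(2-\theta)$ is convex and symmetric about $1/2$. There, $\Lambda''\le\pi^2/3-1<2.3$ and $\Lambda(\theta)\le1.15\,\theta^2$.

The law of $Z-t$ is that of $M$ tilted by $\{1+(M+1)/(t-1)\}_+^a$. This factor has mean at least one, and it is at most $e^{\theta(M+1)}$ with $\theta=a/(t-1)\le1/3$. Consequently,

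$$v\le\min_zE\{(M-z)^2e^{\theta(M+1)}\}=e^{\Lambda(\theta)}\Lambda''(\theta)\le2.3\,e^{1.15/9}<8/3.$$

For $\tau=1$, choose $t$ with $y=3$. Then $g\ge3/4$ by (20), and $9/g+gv\le12+3v/4<14$. Hence $\Psi<-2+14/(a+2)\le0$ when $a\ge5$.

For $\tau\ge3/2$, choose $t$ with $y=2\tau$. Then

$$\frac\Psi\tau<-1+\frac{4\tau^2+2\tau+8/3}{a+2},$$

which is negative if $p\ge8\tau^2+4\tau+2$. Since $\varphi$ increases with $\tau$, the case $\tau=3/2$ also covers all smaller $\tau$ when $p\ge26$.

*Step 5: The case $\tau=1$, $p=9$.* We evaluate (18) at $t=20$ and $z=16$, using the Sommerfeld expansion of (22) with an explicit remainder.

For $s\in\{3.5,4.5,5.5,6.5\}$, approximate $(1+x)_+^s$ by $\sum_{l\le7}\binom slx^l$. For $x>-1$, the absolute error is

$$8\Big|\binom s8\Big|x^8\int_0^1(1-\rho)^7(1+\rho x)^{s-8}d\rho\le\Big|\binom{s-1}7\Big|x^8\le x^8.$$

For $x\le-1$, it is at most $128|x|^7$. The odd moments of $L$ vanish, and its moments of orders $2,4,6,8$ are $\pi^2/3$, $7\pi^4/15$, $31\pi^6/21$ and $127\pi^8/15$. Therefore

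$$E(1+L/20)_+^s=1+\binom s2\frac{\pi^2}{3\cdot20^2}+\binom s4\frac{7\pi^4}{15\cdot20^4}+\binom s6\frac{31\pi^6}{21\cdot20^6}+R_s,$$

where

$$|R_s|\le\frac{127\pi^8}{15\cdot20^8}+\frac{128\,e^{-20}}{1-7/20}<4\cdot10^{-6}.$$

In units of $20^{4.5}/\Gamma(5.5)$, this gives the following values, each with error below $5\cdot10^{-5}$:

| $F_{3.5}$ | $F_{4.5}$ | $F_{5.5}$ | $F_{6.5}$ |
|---|---|---|---|
| 0.23311 | 1.06547 | 4.01581 | 12.90905 |

The right side of (18) is

$$\tfrac{11}2F_{6.5}-\tfrac{77}2F_{5.5}+\tfrac{818}9F_{4.5}-\tfrac{512}9F_{3.5}.$$

The tabulated values make this less than $-0.03$ in the same units, with total error below $0.01$. Hence $\varphi(20)<0$. □

### 5.4. *Proof of Theorem 3.*

Suppose first that $\varphi(t)>0$ for all $t$. The function $\varphi$ is continuous, the numbers $\log h_j$ are uniformly bounded, and

$$\Phi_n(t)\ge\frac1m\sum_j\varphi(t-\log h_j).$$

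Part 1 of Theorem 2 therefore applies.

Suppose instead that $\varphi(t_0,z_0)<0$. By continuity, there are $c,\epsilon>0$, depending only on $p$ and $\tau$, such that $\varphi(t_0-s,z_0)\le-c$ for $0\le s\le\log(1+\epsilon)$. If $\max_jh_j/\min_jh_j\le1+\epsilon$, then

$$\Phi_n\big(t_0+\log\min_jh_j\big)\le-c,$$

and part 2 of Theorem 2 applies. Lemma 1 determines which situation occurs in each of the stated cases.

To construct models satisfying the condition on the $h_j$, fix distinct material eigenvalues and nonzero vectors $\mathbf b_1,\dots,\mathbf b_{u_*}$. By (2), $h_j$ is a positive continuous function of $\sigma_j$ away from the material eigenvalues. Space the immaterial eigenvalues equally in a sufficiently short fixed closed interval of $(0,\infty)$ containing no material eigenvalue. Then $\max_jh_j/\min_jh_j\le1+\epsilon$ and $\delta\ge c/r$. Assumptions (A1)–(A3) hold, for a suitable $\kappa$, whenever $r\to\infty$ with $r\le n^{1/(3K)}$. □
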